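# A sharp 3/4 rounding theorem for non-negative pseudo-concave gross substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gross substitution (GS) does not ensure a competitive equilibrium when indivisible goods come in several units. We determine how large the failure can be for non-negative pseudo-concave GS-functions on the integer orthant. Every fractional allocation in an integral g-polymatroid is the mean of a lottery over integer allocations in that polymatroid which gives each consumer, in expectation, at least 3/4 of her concavified utility. More generally, the factor is $1-1/(4\kappa)$ for non-negative polyhedral concave GS-functions on the orthant whose parquet vertices have all their non-zero coordinates at least $\kappa\ge1$. These factors are best possible, and they depend neither on the number of goods nor on the number of consumers. We deduce a discrete separation theorem and the existence of approximate equilibria with exact market clearing.

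## 1. Introduction

Kelso and Crawford [11] proved that gross substitution yields an equilibrium when utility is transferable and every good comes in one copy. In that setting the GS property is a form of discrete concavity [3,8].

Danilov, Koshevoy and Lang [3] studied what happens with several units of each good. The discretely concave functions (PM-functions, or $M^\natural$-concave functions) have g-polymatroids as affinity areas, and they still guarantee an equilibrium [4]. The affinity areas of a pseudo-concave GS-function are only quasi-polymatroids: one good is exchanged for another, but at an arbitrary rate. Such a function is submodular, yet equilibria may fail to exist. Milgrom and Strulovici [15] call the two classes strong and weak substitutes.

Gross substitution thus lies between discrete convexity and submodularity, and one wants to know how much of the former it retains. The natural measure is the ratio of the best welfare attainable with indivisible goods to the welfare of the concavified economy. An equilibrium exists exactly when the two are equal.

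Earlier work on weak substitutes relaxes market clearing. This is the case for the pseudo-equilibria of [15] and for the bounds on excess demand of Nguyen and Vohra [17]. To our knowledge, the best general bounds on the welfare ratio use only monotonicity and diminishing returns. They are $1-1/e$ under a matroid constraint (Călinescu et al. [1]) and slightly more for a fixed supply (Feige and Vondrák [5]). The exact ratio was known for the special functions $\min(b,a\cdot x)$ with all $a_i\le b$, where Chakrabarty and Goel [2] and Srinivasan [19] found it to be 3/4. For these functions Kalaitzis et al. [10] gave the bound consumer by consumer.

We show that the worst-case ratio is exactly 3/4 for the whole class of non-negative pseudo-concave GS-functions on the integer orthant. The bound holds in expectation for every consumer at once, under any integral polymatroid constraint, and the rounding preserves expected bundles (Theorem 1). If the non-zero coordinates of the vertices of the affinity areas are at least $\kappa\ge1$, the relative loss falls to $1/(4\kappa)$.

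As a consequence, the discrete separation theorem, which is exact for PM-functions [16], holds for these GS-functions with the sharp factor 3/4 (Theorem 2). With submodularity in place of GS, no factor above $1-1/e$ is possible. Approximate equilibria follow as well (Theorem 3).

The construction uses iterative rounding, in the tradition of [2,12,13,19]. The difficulty is that one GS consumer may be subject to many tight constraints, whose rounding errors are correlated and interact in her utility. Sections 5 and 6 give estimates that are valid under arbitrary correlation.

## 2. GS-functions and lots

We use the terminology of [3], but write $\mathbb R^I$ for both bundles and prices. Here $I$ is a finite set of goods, and $e_i$ denotes a unit vector. Inequalities and the operations $\vee,\wedge,\lfloor\cdot\rfloor,\lceil\cdot\rceil$ are coordinatewise. All polyhedra of bundles are non-empty and pointed.

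A polyhedron is a *quasi-polymatroid* if each edge, bounded or not, is parallel to a vector with at most one positive and at most one negative coordinate. It is a *polymatroid* (g-polymatroid) if these vectors can be taken of the form $e_i$ or $e_i-e_j$. Faces of integral polymatroids are integral polymatroids, and so are their non-empty intersections with integer boxes [6].

Let $F$ be a polyhedral concave function. The non-empty sets $\partial^*F(p)=\operatorname{Argmax}(F-p)$ are its *cells*, and they form its *parquet*. We call $F$ a *concave GS-function* if all its cells are quasi-polymatroids.

A function $f$ on integer bundles is *pseudo-concave* if the convex hull of its subgraph is a polyhedron and the resulting concave function $\operatorname{co}(f)$ agrees with $f$ at integer points. It is a *PM-function* if, in addition, the cells of $\operatorname{co}(f)$ are polymatroids. It is a *discrete GS-function* if, whenever $x$ maximizes $f-p$ and one price $p_i$ is raised, some maximizer $y$ at the new prices has $y_j\ge x_j$ for all $j\ne i$.

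**Proposition 1** ([3, Theorem 1, Propositions 2 and 4]).

(a) *A polyhedral concave function $F$ on $\mathbb R^I_+$ is a concave GS-function if and only if $g(q)=\sup_y\,(F(y)-q\cdot y)$ is submodular. In that case $F$ is submodular.*

(b) *If $f$ is pseudo-concave, the cells of $\operatorname{co}(f)$ are integral. If $f$ is also a discrete GS-function, then $\operatorname{co}(f)$ is a concave GS-function.*

**Definition 1.** Let $\kappa\ge1$. A polyhedron in $\mathbb R^I_+$ *has lots $\kappa$* if every non-zero coordinate of each of its vertices is at least $\kappa$. A *GS-utility with lots $\kappa$* is a finite, non-negative, concave GS-function on $\mathbb R^I_+$ whose cells have lots $\kappa$.

A non-negative concave function on the orthant is automatically non-decreasing. So non-negativity amounts to free disposal together with $F(0)\ge0$.

**Example 1.** Let $f$ be a non-negative pseudo-concave discrete GS-function on $\mathbb Z^I_+$. By Proposition 1(b), $\operatorname{co}(f)$ is a GS-utility with lots 1. This is our main case.

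**Example 2.** Let $\rho$ be a non-decreasing submodular set function with $\rho(\emptyset)=0$. Let $a$ be a positive vector and $v$ a non-negative one. Put
$$F(x)=\max\Big\{v\cdot y:\ 0\le y\le x,\ \sum_{i\in S}a_iy_i\le\rho(S)\ \text{ for all }S\Big\}.$$
Each cell is the sum of a face of a rescaled polymatroid and a face of the orthant. Hence $F$ is a GS-utility with lots $\kappa$ whenever every non-zero difference $\rho(S\cup i)-\rho(S)$ is at least $\kappa a_i$. This is the small-bids condition of Hathcock et al. [9]. The function $\min(b,a\cdot x)$ is a special case.

## 3. The rounding theorem

From now on $\kappa\ge1$ is fixed, and
$$c=\frac1{4\kappa}.$$

**Theorem 1.** *Let $I$ be the disjoint union of $I_1,\dots,I_m$, and let $F_k$ be a GS-utility with lots $\kappa$ on $\mathbb R^{I_k}_+$. Let $Q\subset\mathbb R^I_+$ be an integral polymatroid and let $x\in Q$. Then there is a random integer point $z\in Q$ such that $\lfloor x\rfloor\le z\le\lceil x\rceil$, $\mathbb Ez=x$, and*
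$$\mathbb E\,F_k(z_{I_k})\ \ge\ (1-c)\,F_k(x_{I_k}),\qquad k=1,\dots,m.$$

In an economy, each $I_k$ is a copy of the set of goods, and $Q$ is the set of ways to divide the supply.

**Example 3** (the factor is sharp). Take goods $0,1,2$, an integer $N\ge\kappa$, the supply $(1,N,N)$, and two consumers with
$$F_k(x)=\min\Big(\kappa,\ x_0+\frac{\kappa-1/2}{N}\,x_k\Big),\qquad k=1,2.$$
These are GS-utilities with lots $\kappa$. Halving good 0 gives welfare $2\kappa$. In an integer allocation one consumer goes without good 0, so welfare is at most $2\kappa-\frac12=(1-c)\,2\kappa$.

If $\kappa$ is an integer and $N=2\kappa-1$, the cells are integral. Each $F_k$ depends on only two goods, so its restriction to the lattice is a pseudo-concave discrete GS-function. For $\kappa=1$ this is the gap instance of [2].

**Example 4** (submodularity is not enough). Arrange $n^2$ goods in $n$ rows of $n$. Let $k_r(z)$ be the number of goods of row $r$ that are present in $z$. The coverage function
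$$f(z)=1-\prod_r\big(1-k_r(z)/n\big)$$
is non-negative, submodular and pseudo-concave. Let $Q$ consist of the non-negative vectors whose row sums all equal 1. The point $x\in Q$ with all coordinates $1/n$ is the average of the $n$ full rows, so $\operatorname{co}(f)(x)=1$. At every integer point of $Q$, however, $f=1-(1-1/n)^n$, which tends to $1-1/e$.

Some hypothesis on lots is also needed. With one unit of one good and $m$ consumers of utility $\min(1,mx)$, the welfare ratio is $1/m$.

The proof of Theorem 1 occupies Sections 4–7.

## 4. Blocks of a quasi-polymatroid

**Lemma 1.** *Let $C\subset\mathbb R^I$ be a quasi-polymatroid. There is a partition of $I$ into blocks $J$ such that $C=\prod_JC_J$, and each factor $C_J\subset\mathbb R^J$ is of one of two kinds:*

- *$C_J$ is full-dimensional;*
- *the affine hull of $C_J$ is a hyperplane $u\cdot y=\mathrm{const}$, where all coordinates of $u$ are positive.*

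*If $C$ is a polymatroid, one can take $u=(1,\dots,1)$.*

**Proof.** Join $i$ and $j$ if some edge direction of $C$ has support $\{i,j\}$, and let the blocks be the connected components.

A vertex maximizes a linear function $q$ exactly when $q$ does not increase along the edges leaving it. Each of these edge directions lies in a single $\mathbb R^J$. So a vertex that maximizes $q$ also maximizes each $q_J$. It follows that $C$ has the same support function as the product of its projections, and therefore equals this product.

If $u\in\mathbb R^J$ is orthogonal to all edges of $C_J$, then $u_i$ is a prescribed positive multiple of $u_j$ for adjacent $i$ and $j$. For a polymatroid the multiple is 1. By connectedness, these vectors $u$ form either the zero space or a line spanned by a positive vector. ∎

Blocks of the second kind are called *tight*. By a *$\kappa$-base* we mean a quasi-polymatroid $B\subset\mathbb R^J_+$ with lots $\kappa$ that lies in a hyperplane with a positive normal $u$. Such a polyhedron is bounded. If $C$ has lots $\kappa$, its tight factors are $\kappa$-bases.

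Suppose that $x$ has two fractional (that is, non-integer) coordinates, with fractional parts $t_1$ and $t_2$. Let $U$ be uniform on $[0,1]$. Round the first coordinate up when $U<t_1$ and the second up when $U>1-t_2$, and round each down otherwise. The result $\hat x$ is the *opposite rounding* of $x$. It has mean $x$, and its law does not depend on the order of the two coordinates. If $x$ has at most one fractional coordinate, $\hat x$ denotes its unique random rounding with mean $x$.

## 5. Surplus and expenditure

**Definition 2.** Let $C\subset\mathbb R^I_+$ be a polyhedron. A *surplus function for $C$ of level $\pi$* is a polyhedral, concave, non-decreasing, submodular function $G:\mathbb R^I_+\to[0,\pi]$ that equals $\pi$ on $C$. For $p\ge0$, the *expenditure function* of $C$ is
$$P_{C,p}(z)=\sup_{v\in C}\ p\cdot(z\wedge v).$$

On a cell, utility is the sum of the consumer's surplus and her expenditure. Gross substitution extends this identity to an inequality on the whole orthant.

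**Lemma 2.** *Let $F$ be a GS-utility, let $C=\partial^*F(p)$ be a cell, and put $\pi=\max(F-p)$. Then $p\ge0$, and there is a surplus function $G$ for $C$ of level $\pi$ such that $F\ge G+P_{C,p}$.*

**Proof.** Since $F$ is non-decreasing, all its supergradients are non-negative. Put
$$G(z)=\max_{0\le y\le z}\,(F(y)-p\cdot y).$$
This function is polyhedral, concave and non-decreasing. It takes values in $[0,\pi]$ and equals $\pi$ on $C$. With $g$ as in Proposition 1, $\sup_z(G(z)-q\cdot z)$ equals $g(p+q)$ for $q\ge0$ and $+\infty$ otherwise. This is submodular in $q$, so $G$ is submodular by Proposition 1(a).

Let $q$ be a supergradient of $F$ at $z$. Since $g$ is submodular and $g(p)=\pi$,
$$F(z)=g(q)+q\cdot z\ \ge\ \big[g(q\vee p)+(q\vee p-p)\cdot z\big]+\big[g(q\wedge p)-\pi+(q\wedge p)\cdot z\big].$$
For $0\le y\le z$, the first bracket is at least
$$F(y)-(q\vee p)\cdot y+(q\vee p-p)\cdot y=F(y)-p\cdot y.$$
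For $v\in C$ we have $F(v)=\pi+p\cdot v$, so the second bracket is at least
$$(p-q\wedge p)\cdot v+(q\wedge p)\cdot z\ \ge\ p\cdot(z\wedge v).\qquad∎$$

The next lemma removes a block with one fractional good, at the cost of a fraction $c$ of that block's share of the surplus.

**Lemma 3.** *Let $B$ be a $\kappa$-base, and let $x\in B$ have exactly one fractional coordinate. Let $G$ be a surplus function for $B\times C'$ of level $\pi$. Then there is a surplus function $G'$ for $C'$, of some level $\pi'\le\pi$, such that*
$$\mathbb E\,G(\hat x,y)\ \ge\ (1-c)(\pi-\pi')+\mathbb E\,G'(y)$$
*for every random $y\ge0$, whatever its joint law with $\hat x$.*

**Proof.** Let $x_i$ have fractional part $t>0$. Write $x$ as a convex combination of vertices of $B$. Let $\lambda$ be the total weight of those with positive $i$th coordinate, and let $\bar v$ be their average. Then $\bar v_i\ge\kappa$ and $\lambda\bar v_i=x_i\ge t$.

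Put $\delta=t/\bar v_i\le\min(\lambda,t/\kappa)$. Then $x-\delta\bar v=(1-\delta)v$ for some $v\in B$, and $\lfloor x\rfloor\ge(1-\delta)v$. By monotonicity and concavity,
$$G(\lfloor x\rfloor,y)\ge(1-\delta)\,G(v,y)+\delta\,G(0,y).\tag{1}$$

Put $\pi'=\inf_{y\in C'}G(0,y)$ and $\mu=\pi-\pi'$, and define
$$G'(y)=\min\big\{G(x,y)-\mu,\ \ G(\lfloor x\rfloor,y)-(1-\delta)\mu\big\}.$$
This function is polyhedral, concave and non-decreasing. The first term is at most $\pi'$, with equality on $C'$. By (1), the second term is at least $\pi'$ on $C'$.

For $b\in B$ and $y\in C'$, submodularity gives $G(b,0)+G(0,y)\ge\pi$. Thus $G(b,0)\ge\mu$ for every $b\in B$. Together with (1), this shows that $G'(0)\ge0$.

Submodularity of $G'$ follows by an argument of Lovász [14]. Each of the two terms is submodular. If the minimum is attained by the first term at $y$ and by the second at $y'$, we use
$$G(x,y)+G(\lfloor x\rfloor,y')\ \ge\ G(x,y\vee y')+G(\lfloor x\rfloor,y\wedge y').$$

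Finally, $\hat x\ge x$ with probability $t$, and otherwise $\hat x=\lfloor x\rfloor$. Hence
$$\mathbb E\,G(\hat x,y)\ge\mathbb E\,G'(y)+\mu\big(1-(1-t)\delta\big),$$
and $(1-t)\delta\le t(1-t)/\kappa\le c$. ∎

## 6. Schedules

Lemma 3 relies on the two outcomes of the rounding being comparable. Blocks with two fractional goods need another device.

Imagine a consumer who owns $z$ and consumes points of $C$ at unit rate for one unit of time, buying goods when necessary. Let $s$ be the time that remains.

**Definition 3.** Let $z\ge0$ be a random vector with finitely many values. A *schedule for $z$ on $C$* consists of three functions of $s\in(0,1]$:

- a step function $w(s)\in C$, the consumption;
- a function $\beta(s)\ge0$, the purchases made so far;
- a function $\gamma(s)\ge0$, the reserve per unit of remaining time.

The functions $w$ and $\beta$ may depend on the value of $z$, but $\gamma$ may not. Both $\beta$ and $\gamma$ are non-increasing in $s$ and piecewise smooth, with finitely many pieces. We require
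$$r(s):=z+\beta(s)-\int_s^1w\ \ge\ s\,\gamma(s),\qquad\mathbb E\beta(s)\le c\,\gamma(s).\tag{2}$$

These conditions are coordinatewise. So schedules for vectors $z_J$ on polyhedra $C_J$ combine into a schedule on $\prod C_J$, whatever the joint law of the $z_J$. A constant $z\in C$ has the schedule $w=z$, $\beta=\gamma=0$.

**Lemma 4.** *If $z$ has a schedule on $C$, then $\mathbb E\,G(z)\ge(1-c)\pi$ for every surplus function $G$ for $C$ of level $\pi$.*

**Proof.** Average $G(y+\zeta)$ over small positive vectors $\zeta$ with a smooth density. This preserves all the properties in Definition 2 except polyhedrality, which is not needed here. So we may assume that $G$ is smooth. By concavity and submodularity, all its second partial derivatives are non-positive. Thus $\nabla G$ is non-negative and non-increasing.

Fix $\varepsilon>0$. Follow the path $(s,\beta,\gamma)$ from $(1,0,0)$ to $(\varepsilon,\beta(\varepsilon),\gamma(\varepsilon))$. Fill each jump by linear interpolation at fixed $s$, using one parameter for all values of $z$. The inequalities (2) persist along this path. With dots denoting derivatives in the parameter,
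$$\dot s\le0,\qquad\dot\beta\ge0,\qquad\dot\gamma\ge0,\qquad\dot r=\dot\beta+\dot s\,w.$$

Put $y=r/s$ and $q=\nabla G(\gamma)$. Since $y\ge\gamma$, we have $\nabla G(y)\le q$. By concavity, $G(y)+\nabla G(y)\cdot(w-y)\ge G(w)=\pi$. So the derivative of $sG(r/s)$ satisfies
$$\nabla G(y)\cdot\dot\beta+\dot s\,\big[G(y)+\nabla G(y)\cdot(w-y)\big]\ \le\ q\cdot\dot\beta+\dot s\,\pi.$$
Integrating, and using $G\ge0$, we obtain
$$G(z)\ge(1-\varepsilon)\pi-\int q\cdot d\beta.$$

The vector $q$ is non-random, non-negative and non-increasing along the path. The vector $c\gamma-\mathbb E\beta$ is non-negative and starts at 0. Integration by parts therefore gives
$$\mathbb E\int q\cdot d\beta\ \le\ c\int q\cdot d\gamma\ =\ c\,\big(G(\gamma(\varepsilon))-G(0)\big)\ \le\ c\pi.$$
Now let $\varepsilon\to0$. ∎

Here is a simple way to build schedules. Say that $w$ *starts with $\tau$ units of good $l$* if $\int_0^sw_l\ge\kappa s$ for all $s\le\tau/\kappa$. This holds, in particular, if $w_l\ge\kappa$ on an interval $(0,s_0)$ over which its integral is at least $\tau$.

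Suppose that a step function $w$ with values in $C$ is given for each value of $z$. Put $W=\int_0^1w$, and call $(W_l-z_l)^+$ the *shortage* of good $l$. Suppose that there are non-random numbers $\tau_l\in[0,1]$ satisfying the following condition.

(S) *For every good $l$, the function $w$ always starts with $\tau_l$ units of $l$, the shortage of $l$ is always at most $\tau_l$, and its mean is at most $1/4$.*

Put $\beta_l=(W_l-z_l)^+$ and $\gamma_l=\kappa$ for $s\le\tau_l/\kappa$, and $\beta_l=\gamma_l=0$ for larger $s$. Since $r(s)=z-W+\beta(s)+\int_0^sw$ and $c\kappa=1/4$, the inequalities (2) hold. So (S) yields a schedule. For goods that are never short we may take $\tau_l=0$.

**Lemma 5.** *If $B$ is a $\kappa$-base and $x\in B$ has at most two fractional coordinates, then $\hat x$ has a schedule on $B$.*

**Proof.** We view a convex combination as a step function on $[0,1]$, in which the weights are the lengths of the steps.

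The case of integer $x$ is trivial. If only $x_i$ is fractional, with fractional part $t$, write $x$ as a combination of vertices, placing first those with positive $i$th coordinate. Then $W=x$, and the mean shortage of good $i$ is $t(1-t)$. So (S) holds with $\tau_i=t$.

Now let goods 1 and 2 be fractional, with fractional parts $t_1$ and $t_2$. Let $u$ be the positive normal of $B$. We may assume that $\alpha:=u_2/u_1\le1$. Put $\xi=\hat x-\lfloor x\rfloor$, so that $\hat x=x+\xi-\mathbb E\xi$.

*Reduction to the plane.* Write $x$ as a convex combination of vertices $x'$ of the slice $\{y\in B:y_1=x_1,\ y_2=x_2\}$. The conditions (2) are linear, so it is enough to find a schedule for each $z=x'+\xi-\mathbb E\xi$. We rename $x'$ as $x$, and we replace $B$ by its smallest face containing this point.

Since $x$ is a vertex of the slice, the projection to the first two coordinates is now injective on $B$. So $B$ is identified with a polygon, a segment or a point in the plane. An edge of $B$ along which both of these coordinates change is parallel to
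$$d=e_2-\alpha e_1.$$
All other edges project to horizontal or vertical segments.

The *type* of a point is $\emptyset$, $1$, $2$ or $12$, according to which of its first two coordinates are positive.

*Case 1: $t_1+t_2\le1$.* Here $\xi$ takes the values $e_1$, $e_2$, $0$ with probabilities $t_1$, $t_2$, $1-t_1-t_2$.

Write $x$ as a combination of vertices. Suppose that a point of type $\emptyset$ occurs together with a point $b$ of type 12. Then the projection of $B$ is two-dimensional, and the normal of each of its sides is a multiple of $(1,0)$, $(0,1)$ or $(1,\alpha)$. As it contains $(0,0)$ and $(b_1,b_2)$, it also contains $(b_1,0)$ and $(0,b_2)$. We replace equal weights of the first pair by the second pair, until one of the types $\emptyset$ and 12 has disappeared. Every positive coordinate among the first two is still at least $\kappa$.

Order the points as follows: type 1, then type $\emptyset$ or 12, then type 2. Let $V^1$ be the average over the initial interval of length $t_1/\kappa$, and $V^2$ the average over the final interval of length $t_2/\kappa$. Let $V^0$ be the average over the rest, or any point of $B$ if the rest has length 0. Since $x_l\ge t_l$, we have $V^1_1\ge\kappa$ and $V^2_2\ge\kappa$.

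Let $V$ equal $V^1$, $V^2$ or $V^0$ according as $\xi$ equals $e_1$, $e_2$ or $0$. Then $D:=V-\kappa\xi\ge0$, and
$$z=(1-1/\kappa)V^0+\xi+\mathbb ED/\kappa.$$
For $s>1/\kappa$ take $w=V^0$ and $\beta=\gamma=0$, so that $r(s)\ge0$. For $s\le1/\kappa$ take
$$w=V,\qquad\beta=(1/\kappa-s)D,\qquad\gamma=\frac{\mathbb ED}{\kappa s}.$$
Then $r(s)=\kappa s\,\xi+s\gamma$ and $\mathbb E\beta=s(1-\kappa s)\gamma\le c\gamma$. So (2) holds.

*Case 2: $\eta:=t_1+t_2-1>0$.* Here $\xi$ takes the values $e_1$, $e_2$, $e_1+e_2$ with probabilities $1-t_2$, $1-t_1$, $\eta$.

Call an edge *crossing* if its ends have types 1 and 2. We claim that $x$ is a combination of vertices in which either

(A) types 1 and 2 do not both occur, or

(B) every vertex of type 1 or 2 that occurs is an end of a crossing edge.

Indeed, if $B$ has a vertex $b$ of type 12, then $x$ is $b$ itself or a combination of $b$ and the ends of one edge. This gives (A) or (B). Otherwise all vertices project to the axes. Both types 1 and 2 are then present, because $x_1,x_2>0$. The projection is a crossing segment, a triangle with a vertex at the origin, or a polygon with at most two vertices on each open half-axis and no others. In each case (B) holds.

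Under (A), order the vertices as follows: type 12, then type 1 or 2, then type $\emptyset$. Condition (S) holds with $W=x$, $\tau_1=t_1$ and $\tau_2=t_2$.

Under (B), place the vertices of type 12 first, and let $\mu_1,\mu_2$ be the amounts of goods 1 and 2 that they contribute. Place the vertices of types 1 and 2 in the middle, and those of type $\emptyset$ last.

Each middle vertex may be replaced by the other end of its crossing edge. This changes $W$ by a multiple of $d$. To *put good 1 first*, we use the ends of type 1 before some point of the middle interval and the ends of type 2 after it. As that point moves, $W$ takes every value
$$W=x+\theta d\quad\text{with}\quad W_1\ge\mu_1,\ \ W_2\ge\mu_2.$$
The resulting $w$ starts with $W_1$ units of good 1 and with $\mu_2$ units of good 2. Putting good 2 first is symmetric.

We choose $\theta$ as a function of $\xi$, always with $\theta=0$ for $\xi=e_1+e_2$. In that outcome there is no shortage. Goods other than 1 and 2 are never short.

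Suppose first that $x_1-\mu_1<\alpha(1-t_2)$. Put good 2 first, and take
$$\theta=0\ \text{ for }\xi=e_1,\qquad\theta=(x_1-\mu_1)/\alpha\ \text{ for }\xi=e_2.$$
Good 1 can be short only for $\xi=e_2$, by $(\mu_1-x_1+t_1)^+\le\min(t_1,\mu_1)$. Since $\theta<1-t_2$, good 2 is short only for $\xi=e_1$, by $t_2$. So (S) holds with $\tau_1=\min(t_1,\mu_1)$ and $\tau_2=t_2$.

Suppose now that $x_1-\mu_1\ge\alpha(1-t_2)$. Put good 1 first, and take
$$\theta=-(t_2-\mu_2)^+\ \text{ for }\xi=e_1,\qquad\theta=1-t_2\ \text{ for }\xi=e_2.$$
Both choices satisfy $W_1\ge\mu_1$ and $W_2\ge\mu_2$. Let
$$\tau_1=t_1-\alpha(1-t_2)>0,\qquad\tau_2=\min(t_2,\mu_2).$$
We always have $W_1\ge\tau_1$. Good 2 can be short only for $\xi=e_1$, by $\tau_2$, so its mean shortage is at most $t_2(1-t_2)$.

Good 1 is short by $\tau_1$ for $\xi=e_2$. For $\xi=e_1$ its shortage is at most $\sigma^+$, where
$$\sigma=\alpha t_2-(1-t_1)=\tau_1-(1-\alpha)\le\tau_1.$$
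If $\sigma\le0$, the mean shortage of good 1 is at most $t_1(1-t_1)$. If $\sigma>0$, it is at most
$$(1-t_1)\tau_1+(1-t_2)\sigma=\eta\,\big(1-t_1+\alpha(1-t_2)\big)\le\eta(1-\eta)\le\tfrac14.$$
So (S) holds again. ∎

The corresponding estimate for expenditure can be deduced from the one for surplus.

**Lemma 6.** *If $B\subset\mathbb R^J_+$ is a $\kappa$-base and $x\in B$ has at most two fractional coordinates, then $\mathbb E\,P_{B,p}(\hat x)\ge(1-c)\,p\cdot x$ for all $p\ge0$.*

**Proof.** We use standard facts about base polytopes [7]. After the rescaling $y_l\mapsto u_ly_l$, every edge of $B$ is parallel to some $e_i-e_j$. So the rescaled polytope is the base polytope of a non-decreasing submodular function $\rho$. By Edmonds' formula,
$$R(z):=P_{B,u}(z)=\min_{S\subseteq J}\Big(\rho(S)+\sum_{l\notin S}u_lz_l\Big).$$
The expression under the minimum is jointly submodular in $(S,z)$. Hence $R$ is a surplus function for $B$ of level $\rho(J)$.

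Let $z^\lambda$ be obtained from $z$ by setting to zero the coordinates with $p_l\le\lambda u_l$. The greedy algorithm gives $P_{B,p}(z)=\int_0^\infty R(z^\lambda)\,d\lambda$, and clearly $p\cdot x=\int_0^\infty u\cdot x^\lambda\,d\lambda$. It is therefore enough to prove that
$$\mathbb E\,R(\hat y)\ge(1-c)\,u\cdot y\tag{3}$$
for every $y\ge0$ that has at most two fractional coordinates and satisfies
$$\sum_{l\in S}u_ly_l\le\rho(S)\qquad(S\subseteq J).\tag{4}$$
We use induction on $|J|$.

If (4) is an equality for $S=J$, then $y\in B$, and Lemmas 4 and 5 give (3).

Suppose that (4) is an equality for a proper non-empty $S$. The corresponding face of $B$ is a product of two $\kappa$-bases, given by the restriction of $\rho$ to $S$ and its contraction by $S$. The two parts of $y$ satisfy (4) for these two functions. Also, $R$ is at least the sum of the analogous functions for the two factors. So (3) follows by induction.

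In general, let $T$ be the simplex whose vertices are the values of $\hat y$. The law of the opposite rounding of a point of $T$ is given by its barycentric coordinates. Hence both sides of (3) are affine on $T$, and we may assume that $y$ is a vertex of the part of $T$ cut out by (4). Then either (4) is an equality for some non-empty $S$, or $y$ is a vertex of $T$. The first case has been treated. In the second, $\hat y=y$ and $R(y)=u\cdot y$. ∎

## 7. Proof of the rounding theorem

**Proposition 2.** *Let $Q\subset\mathbb R^I_+$ be an integral polymatroid. Let $A\subseteq I$, and let $C\subset\mathbb R^A_+$ be a quasi-polymatroid with lots $\kappa$. Suppose that $x\in Q$ and $x_A\in C$. Then there is a random integer point $z\in Q$ with $\lfloor x\rfloor\le z\le\lceil x\rceil$ and $\mathbb Ez=x$, such that*
$$\mathbb E\,G(z_A)\ge(1-c)\pi,\qquad\mathbb E\,P_{C,p}(z_A)\ge(1-c)\,p\cdot x_A\tag{5}$$
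*for every surplus function $G$ for $C$, of any level $\pi$, and every $p\ge0$.*

**Proof.** We use induction on $|A|$. The conclusion is preserved under mixtures. So we may assume that $x$ is a vertex of the polytope
$$\{y\in Q:\ \lfloor x\rfloor\le y\le\lceil x\rceil,\ y_A\in C\}.$$
Replace $C$ by its smallest face containing $x_A$; this only strengthens (5). Let $Q'$ be the smallest face of $Q\cap[\lfloor x\rfloor,\lceil x\rceil]$ containing $x$. Let $N$ be the set of fractional coordinates of $x$.

*Case 1: some tight block $J$ of $C$ contains exactly one element of $N$.* Write $C=B\times C'$ with $B=C_J$. Apply the induction hypothesis to $A\setminus J$ and $C'$, with the same $Q$ and $x$. For the resulting $z$, the part $z_J$ has the law of $\hat x_J$.

Given $G$, Lemma 3 and the induction hypothesis yield
$$\mathbb E\,G(z_A)\ge(1-c)(\pi-\pi')+(1-c)\pi'=(1-c)\pi.$$
The expenditure function of a product is the sum of those of its factors. So the second inequality in (5) follows from Lemma 6 and the induction hypothesis.

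*Case 2: there is no such block.* This includes the case $A=\emptyset$. Every tight block of $C$ that meets $N$ now contains at least two elements of $N$. The same holds for the tight blocks of $Q'$, because the coordinates of $x$ in such a block have an integer sum. Let $n_C$ and $n_Q$ be the numbers of these blocks, so that $n_C,n_Q\le|N|/2$.

A vector supported on $N$ is tangent to both $C$ and $Q'$ as soon as it satisfies one linear equation for each of these blocks. Since $x$ is a vertex and lies in both relative interiors, there is no such non-zero vector. Hence $|N|\le n_C+n_Q$.

It follows that $n_C=n_Q=|N|/2$. So the tight blocks of $C$ divide $N$ into pairs, and so do those of $Q'$. The coordinates outside $N$ are constant on $Q'$. Thus $Q'$ is the product of an integer point and one integral segment for each of its pairs $\{i,j\}$. This segment is the diagonal of a unit square parallel to $e_i-e_j$.

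The union of two perfect matchings is bipartite. Colour $N$ red and blue so that every pair has both colours. Let $t_i$ be the fractional part of $x_i$, and take one uniform variable $U$. Round a red coordinate up when $U<t_i$ and a blue coordinate up when $U>1-t_i$. Round down otherwise.

The result $z$ has mean $x$. In each pair of $Q'$ we have $t_i+t_j=1$, so almost surely exactly one coordinate goes up. Hence $z\in Q'$.

On each block $J$ of $C$, either $z_J=x_J$ is constant, or $C_J$ is a $\kappa$-base and $z_J$ has the law of $\hat x_J$. By Lemma 5, $z_A$ has a schedule on $C$. Lemmas 4 and 6 now give (5). ∎

**Proof of Theorem 1.** Let $p^k$ be a supergradient of $F_k$ at $x_{I_k}$. Put $C_k=\partial^*F_k(p^k)$ and $\pi_k=F_k(x_{I_k})-p^k\cdot x_{I_k}$. Apply Proposition 2 with $A=I$ and $C=\prod C_k$.

Let $G_k$ be the function given by Lemma 2. Viewed as a function of all the coordinates, it is a surplus function for $C$. We use (5) with this function and with $p^k$ extended by zero, and obtain
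$$\mathbb E\,F_k(z_{I_k})\ge(1-c)\,(\pi_k+p^k\cdot x_{I_k})=(1-c)\,F_k(x_{I_k}).\qquad∎$$

**Remark.** The lottery depends only on $Q$, $x$ and the cells $C_k$. No values of the utilities are needed to construct it.

## 8. Separation and approximate equilibria

In this section $f,f_1,\dots,f_m$ are non-negative pseudo-concave discrete GS-functions on $\mathbb Z^I_+$, with concavifications $F,F_1,\dots,F_m$. A *cost function* is a function $\varphi:\mathbb Z^I\to\mathbb R\cup\{+\infty\}$ such that $-\varphi$ is a PM-function. We put $\Phi=-\operatorname{co}(-\varphi)$.

We state the results for $\kappa=1$. If the concavified utilities have lots $\kappa$, the same proofs give $1-c$ in place of $3/4$.

**Theorem 2.** *Let $f$ be a non-negative pseudo-concave GS-function on $\mathbb Z^I_+$. Let $\varphi$ be a cost function with non-empty domain in $\mathbb Z^I_+$. If $f\le\varphi$ on $\mathbb Z^I_+$, then there is an affine function $\ell$ such that*
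$$\tfrac34f\ \le\ \ell\ \le\ \varphi\qquad\text{on }\mathbb Z^I_+.$$
*The factor $3/4$ cannot be increased.*

**Proof.** Let $x$ be in the domain of $\Phi$, and let $Q$ be a cell of $-\Phi$ containing $x$. This cell is an integral polymatroid on which $\Phi$ is affine. Theorem 1 gives
$$\tfrac34F(x)\le\mathbb Ef(z)\le\mathbb E\varphi(z)=\Phi(x).$$
Fenchel duality for polyhedral functions [18, Theorem 31.1] then provides $\ell$.

For sharpness, take Example 3 with $\kappa=N=1$. Let $f$ be the direct sum of the two utilities. Let $\varphi$ equal $3/2$ on the integer allocations of the supply and $+\infty$ elsewhere. If $\theta f\le\ell\le\varphi$, then evaluating $\ell$ at the fractional allocation of welfare 2 gives $2\theta\le3/2$. ∎

**Theorem 3.** *Consider consumers with non-negative pseudo-concave GS-functions $f_1,\dots,f_m$ on $\mathbb Z^I_+$, and a seller with a cost function $\varphi$ whose domain is finite and meets $\mathbb Z^I_+$. There are prices $p$ and random bundles $z^1,\dots,z^m\in\mathbb Z^I_+$ such that:*

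(1) *in every outcome, $\sum_kz^k$ maximizes the seller's profit $p\cdot y-\varphi(y)$;*

(2) *for every consumer $k$,*
$$\mathbb E\,\big[f_k(z^k)-p\cdot z^k\big]\ \ge\ \max_y\,\big[\tfrac34f_k(y)-p\cdot y\big].$$

**Proof.** Consider the divisible economy with utilities $\frac34F_k$ and cost $\Phi$. By linear programming duality it has an equilibrium. That is, there are prices $p$ and maximizers $x^k$ of $\frac34F_k-p$ such that $\sum x^k$ maximizes $p-\Phi$.

Let $S$ be the set of non-negative maximizers of $p-\Phi$. It is a bounded integral polymatroid. Put
$$Q=\Big\{(y^1,\dots,y^m)\ge0:\ \sum_ky^k\in S\Big\}.$$
If a good is shared by two consumers at a relative interior point of a face of $Q$, that face extends in the direction of a transfer of this good between them. Every other face lies in a copy of $S$ obtained by assigning each good to one consumer. So the vertices of $Q$ are integral, and its edges have the directions required of a polymatroid.

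Apply Theorem 1 to $Q$ and $(x^k)$. Since $z\in Q$, assertion (1) holds. Since $\mathbb Ez^k=x^k$, the left side of (2) is at least $\frac34F_k(x^k)-p\cdot x^k$, which equals the right side. ∎

PM-functions are closed under convolution [3, Proposition 5]. So the seller may stand for any group of producers and consumers described by PM-functions with finite domains. All of them then obtain exactly optimal bundles in every outcome, and only the remaining consumers bear a loss.

For a fixed supply we also obtain a statement without lotteries. It bounds the failure of pseudo-concavity under convolution that was observed in [3].

**Corollary 1.** *Let $f_1,\dots,f_m$ be non-negative pseudo-concave GS-functions on $\mathbb Z^I_+$. For $y\in\mathbb Z^I_+$, let $h(y)$ be the maximum of $\sum f_k(z^k)$ over integer allocations of $y$. Let $H(y)$ be the maximum of $\sum F_k(x^k)$ over fractional allocations of $y$. Then*
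$$\tfrac34H(y)\le h(y)\le H(y).$$
*Moreover, there are prices $p$ at which every optimal integer allocation $(z^k)$ of $y$ has total regret*
$$\sum_k\Big[\max\,(f_k-p)-\big(f_k(z^k)-p\cdot z^k\big)\Big]\ \le\ \tfrac13\,h(y).$$
*The constants $3/4$ and $1/3$ are best possible.*

**Proof.** The lower bound on $h$ follows from Theorem 1, applied to an optimal fractional allocation and the polytope of all allocations of $y$. The upper bound is clear.

At any prices $p$, the total regret of an optimal integer allocation equals
$$\sum_k\sup\,(f_k-p)+p\cdot y-h(y).$$
By duality, its minimum over $p$ is $H(y)-h(y)$, which is at most $\frac13h(y)$. Example 3 with $\kappa=N=1$ gives equality in both bounds. ∎

The individual guarantee in Theorem 3 holds in expectation. We do not know whether it can always be met by a single allocation without side payments.
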